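# On the exactness of unique loopy belief propagation fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a unique fixed point of loopy belief propagation gives asymptotically exact marginals and free energy on every factor graph with large girth, bounded degrees and bounded log-potentials. Uniqueness is required only for the given potentials, in a form that tolerates small errors in the fixed-point equations. This form follows from every uniqueness condition that does not depend on the self-potentials. The graph need not be random, and its computation tree may have many Gibbs measures. The main step concerns entropy: for pseudomarginals that do not allow reconstruction on the tree, the Bethe entropy is the largest entropy of a true distribution with the same local behavior. As an application we determine, for every degree, the least exponential growth rate of the number of independent sets in regular graphs of large girth.

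## 1 Introduction

Loopy belief propagation estimates marginals by passing messages as if the graph had no cycles (Pearl 1988). Its fixed points are the stationary points of the Bethe free energy (Yedidia, Freeman & Weiss 2001), whose value serves as an estimate of minus the log partition function. There can be many fixed points. Heskes (2004) gave conditions for uniqueness that combine the structure of the graph with the strength of the potentials, and further conditions followed (Mooij & Kappen 2007, Watanabe & Fukumizu 2011).

One would like to conclude from uniqueness that the answer is right. With short cycles this is false: disjoint triangles have a unique fixed point and can have an error proportional to their number. Even without short cycles there is an obstacle. The boundary of a tree-shaped neighborhood is comparable in size to its interior, so graphs that look the same locally can have different free energies. Existing proofs of exactness therefore use more than uniqueness. They assume a random graph, interactions of a special form, or control over a whole family of models leading to a solvable one.

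We show that none of these is needed. If the fixed-point equations of the given model have essentially one approximate solution, then on any graph of large girth that solution gives the right marginals at almost all nodes and the right free energy per node. We also obtain a result that does not assume uniqueness: all pseudomarginals below the reconstruction threshold give a valid asymptotic lower bound on the partition function, on every graph of large girth.

## 2 Outline

Figure 1 shows the argument. The terms in it are defined in Section 3.

```
 unique fixed point for             convergence in a bounded
  all self-potentials                 number of iterations
          | (a)                               | (b)
          v                                   v
               robustly unique fixed point
                           | (c)
                           v
      beliefs are locally correct and non-reconstructing
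          | (d)                               | (e)
          v                                   v
 log Z ≤ −F_Bethe + o(n)           log Z ≥ −F_Bethe − o(n)
```

Figure 1: The implications proved in this article.

Link (c), in Section 4, comes from starting belief propagation at an exact sample. The beliefs then form a backward martingale, so the messages come to rest near a solution of the fixed-point equations. If there is only one, they forget the sample.

Correct marginals give the energy. The difficulty is the entropy, which is not a local quantity. For the upper bound, link (d) in Section 5, we remove the potentials in sparse batches and resample around them. Both operations preserve the local law on the remaining graph, and each removal releases the entropy that the Bethe formula predicts.

For the lower bound, link (e), we switch the potentials on gradually. Now errors arise, and we must show that they do not grow. The Bethe free energy need not be convex near the fixed point. In Section 6 we show that its convexity on trees nevertheless controls all centered fluctuations that a local random procedure can produce, provided that they are small on average. Section 7 uses this to construct a distribution with the required entropy.

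Section 8 contains the main theorems, links (a) and (b), and examples.

## 3 Free energies, fixed points and tree distributions

### 3.1 The exact free energy

We consider a sequence of models, indexed by the number of nodes $n\to\infty$:

$$P(X)=\frac1Z\prod_\beta\Psi_\beta(x_\beta)\prod_\alpha\Psi_\alpha(X_\alpha). \tag{1}$$

We call the $\Psi_\beta$ self-potentials and the $\Psi_\alpha$ potentials. The following assumptions hold throughout, with $q,\Delta,\omega$ fixed.

1. Every node $\beta$ has $q$ states and lies in $n_\beta\le\Delta$ potentials. Every potential $\alpha$ contains between $2$ and $\Delta$ nodes.
2. $|\log\Psi_\alpha|\le\omega$ and $|\log\Psi_\beta|\le\omega$.
3. The girth $g$, the length of the shortest cycle in the bipartite factor graph, tends to infinity.

Two nodes are at distance one if they share a potential. We write $B_R(\beta)$ and $\Sigma_R(\beta)$ for the ball and sphere of radius $R$, and $\Gamma_R$ for a bound on the size of a ball. Statements involving fixed radii are made for $n$ large enough. Constants $c,C>0$ never depend on $n$.

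We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values. The total variation distance between the marginals of $\pi$ and $\pi'$ on a node set $D$ is $\|\pi-\pi'\|_D$. Entropy is denoted by $S$.

For a positive weight $w$ that factorizes over the graph, the free energy of a distribution $\pi$ is

$$F(\pi;w)=\sum_X\pi(X)\log\frac{\pi(X)}{w(X)} .$$

It is convex in $\pi$, with minimum $-\log\sum_Xw(X)$ at $\pi\propto w$. To *resample* a node set $D$ is to redraw $X_D$ from the conditional law $w(X_D|X_{\partial D})$, where $\partial D$ consists of the nodes at distance one from $D$. Put

$$I_D(\pi;w)=\mathbb E_\pi\,\mathrm{KL}\big(\pi(X_D|X_{\partial D})\,\big\|\,w(X_D|X_{\partial D})\big).$$

**Lemma 3.1** *If $D_1,\dots,D_k$ are at mutual distance at least two, resampling all of them lowers $F(\pi;w)$ by at least $\sum_iI_{D_i}(\pi;w)$.*

**Proof** Let $D$ be the union. By the chain rule, the decrease is the expected divergence between the conditional laws of $X_D$ under $\pi$ and $w$, given all other nodes. Under $w$ this law is a product over $i$, so the divergence is at least the sum of the divergences of the marginals. By convexity, averaging out the conditioning variables outside $\partial D_i$ can only decrease the $i$th term. ∎

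### 3.2 Loopy belief propagation

The messages $\mu=(\mu_{\beta\to\alpha})$ are probability vectors. The update $\mathcal B$ is defined by

$$\mu_{\alpha\to\beta}(x_\beta)=\sum_{X_{\alpha\setminus\beta}}\Psi_\alpha(X_\alpha)\prod_{\gamma\in\alpha\setminus\beta}\mu_{\gamma\to\alpha}(x_\gamma),\qquad(\mathcal B\mu)_{\beta\to\alpha}\propto\Psi_\beta\prod_{\alpha'\ni\beta,\ \alpha'\ne\alpha}\mu_{\alpha'\to\beta}.$$

The associated beliefs are

$$b_\alpha[\mu]\propto\Psi_\alpha\prod_{\beta\in\alpha}\mu_{\beta\to\alpha},\qquad b_\beta[\mu]\propto\Psi_\beta\prod_{\alpha\ni\beta}\mu_{\alpha\to\beta}.$$

The map $\mathcal B$ is $C$-Lipschitz for $\|\cdot\|_1$, and the entries of $\mathcal B\mu$ are bounded below. A fixed point $\mu^*$ exists by Brouwer's theorem. Its beliefs $Q=\{Q_\alpha,Q_\beta\}$ are *consistent*: $Q_\beta$ is a marginal of $Q_\alpha$ whenever $\beta\in\alpha$. For consistent pseudomarginals, set

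$$S_{\rm Bethe}(Q)=\sum_\alpha S(Q_\alpha)-\sum_\beta(n_\beta-1)S(Q_\beta),$$

$$F_{\rm Bethe}(Q)=-\sum_\alpha\mathbb E_{Q_\alpha}\log\Psi_\alpha-\sum_\beta\mathbb E_{Q_\beta}\log\Psi_\beta-S_{\rm Bethe}(Q).$$

**Definition 3.2** *The fixed point $\mu^*$ is* robustly unique *if for every $\delta>0$ there is an $\epsilon>0$ such that, for all large $n$,*

$$\|\mathcal B\mu-\mu\|_1\le\epsilon n\quad\Longrightarrow\quad\|\mu-\mu^*\|_1\le\delta n .$$

No rate is required, and the fixed point need not be stable under iteration.

### 3.3 Tree distributions and reconstruction

From now on $Q$ denotes consistent pseudomarginals whose entries are bounded below by a constant. They need not come from a fixed point. Define

$$r_\alpha=\frac{Q_\alpha}{\prod_{\beta\in\alpha}Q_\beta},\qquad w=\prod_\beta Q_\beta\prod_\alpha r_\alpha .$$

The quotient $r_\alpha$ is the one whose largest possible value defines the strength of a potential in (Heskes 2004). For probability vectors $\nu_\beta$,

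$$\Big|\sum_{X_\alpha}(r_\alpha-1)\prod_{\beta\in\alpha}\nu_\beta\Big|\le C\sum_{\beta\in\alpha}|\nu_\beta-Q_\beta|^2, \tag{2}$$

because the terms of order zero and one in $\nu-Q$ vanish by consistency.

A *subtree* is a connected, cycle-free set of potentials together with their nodes, or a single node. Every ball, with the potentials inside it, is a subtree. The factors of $w$ on a subtree multiply to a probability distribution $\rho$ with marginals $Q$. These distributions are compatible under restriction to smaller subtrees, so we use one symbol for all of them. Let

$$\chi_R(\beta)=\max_f\big\|\mathbb E_\rho[f(x_\beta)\,|\,X_{\Sigma_R(\beta)}]\big\|_{L^2(\rho)},$$

where $f$ has mean zero and variance one. By the Markov property, $\chi_R$ is non-increasing in $R$.

**Definition 3.3** *$Q$ is* non-reconstructing *if $\lim_{R\to\infty}\limsup_n\frac1n\sum_\beta\chi_R(\beta)=0$. A distribution $\pi$* agrees locally *with $Q$ if $\sum_\beta\|\pi-\rho\|_{B_L(\beta)}=o(n)$ for every $L$.*

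If $\pi$ agrees locally with $Q$, then

$$F(\pi;w)=S_{\rm Bethe}(Q)-S(\pi)+o(n). \tag{3}$$

We will weaken $Q$ in two ways. *Deleting* potentials does not increase $\chi_R(\beta)$, since only part of the old sphere remains connected to $\beta$. *Diluting* replaces $r_\alpha$ by

$$r^t_\alpha=1-t+t\,r_\alpha,\qquad0\le t\le1,$$

and gives $Q^t$, $w^t$ and $\rho^t$ with the same node marginals. On a subtree, $\rho^t$ is the mixture obtained by deleting each potential independently with probability $1-t$. Conditioning on the deleted set shows that dilution does not increase $\chi_R(\beta)$ either.

### 3.4 The free energy of the node beliefs

Following Welling & Teh (2003), we minimize the Bethe free energy over the potential beliefs at fixed positive node beliefs $b=(b_\beta)$. This gives

$$\Phi(b)=\sum_\beta\sum_{x_\beta}b_\beta\log\frac{b_\beta}{\Psi_\beta}+\sum_\alpha\phi_\alpha(b),\qquad\phi_\alpha(b)=\min_{b_\alpha}\sum_{X_\alpha}b_\alpha\log\frac{b_\alpha}{\Psi_\alpha\prod_{\beta\in\alpha}b_\beta}, \tag{4}$$

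where $b_\alpha$ has marginals $b_\beta$. Derivatives are taken along *tangent* vectors, which sum to zero at each node. When $Q$ appears as an argument of $\Phi$, it stands for $(Q_\beta)$.

**Lemma 3.4**

1. *The minimizer in (4) is proportional to $\Psi_\alpha\prod_\beta\mu_{\beta\to\alpha}$ for unique messages $\mu=\mu(b)$. These messages and $\phi_\alpha$ are analytic in $b$ and $\Psi_\alpha$, and $\partial_\beta\phi_\alpha=-\log\mu_{\alpha\to\beta}$. The stationary points of $\Phi$ are the node beliefs of fixed points.*
2. *If the entries of $\mu$ are bounded below and $b=(b_\beta[\mu])$, then*
$$\|\mu-\mu(b)\|_1+\|\nabla\Phi(b)\|_1\le C\|\mathcal B\mu-\mu\|_1 .$$
3. *On a forest $\Phi$ is convex. At the exact marginals its Hessian $H$ satisfies*
$$\langle v,Hv\rangle=\sup_f\Big[2\langle f,v\rangle-\mathrm{Var}\sum_\beta f_\beta(x_\beta)\Big].$$

**Proof** The function $\phi_\alpha+\sum_{\beta\in\alpha}\sum_{x_\beta} b_\beta\log b_\beta$ is the Legendre transform of

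$$f\mapsto\log\sum_{X_\alpha}\Psi_\alpha\exp\sum_{\beta\in\alpha}f_\beta(x_\beta).$$

The latter is analytic, with positive definite Hessian modulo constants. Taking $\mu_{\beta\to\alpha}\propto e^{f_\beta}$ and using $b_\beta\propto\mu_{\beta\to\alpha}\mu_{\alpha\to\beta}$ gives part 1. By compactness, all derivatives of $\phi_\alpha$ and $\mu(\cdot)$ are uniformly bounded where $b$ is bounded below.

For part 2, the marginal of $b_\alpha[\mu]$ at $\beta$ is proportional to $\mu_{\beta\to\alpha}\mu_{\alpha\to\beta}$, whereas $b_\beta\propto(\mathcal B\mu)_{\beta\to\alpha}\mu_{\alpha\to\beta}$. They differ by at most a constant times the residual on this edge. The Lipschitz property of $\mu(\cdot)$ bounds the first term, and the formula for $\partial_\beta\phi_\alpha$ then bounds the second.

On a forest, the Bethe entropy is the largest entropy with the given marginals. Hence $\Phi$ is, up to a constant, the Legendre transform of $f\mapsto\log\mathbb E_P\exp\sum_\beta f_\beta$. This gives part 3. ∎

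The convexity in part 3 also follows from Corollary 4.3 of (Heskes 2004).

## 4 From samples to fixed points

Given a configuration $X$, start belief propagation at the point masses $\mu^0_{\beta\to\alpha}=\delta_{x_\beta}$. Put $\mu^R=\mathcal B^R\mu^0$, with beliefs $b^R_\alpha$ and $b^R_\beta$. This is the usual initialization in the reconstruction problem (Mézard & Montanari 2006). Since belief propagation is exact on trees:

- $b^R_\alpha$ is the conditional law of $X_\alpha$ under $P$, given the nodes at distance at least $R$ from the nodes of $\alpha$;
- $b^R_\beta$ is the conditional law of $x_\beta$, given the nodes outside $B_R(\beta)$.

We will also use samples that are only close to equilibrium. For a distribution $\pi$ and an integer $K$, let $\pi^\beta$ be obtained by resampling $B_{2K}(\beta)$ from $P$, and put

$$d_\beta=\|\pi-\pi^\beta\|_{B_{2K+1}(\beta)}. \tag{5}$$

The two descriptions above remain valid under $\pi^\beta$ for $R\le2K$ and $\alpha\ni\beta$.

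**Lemma 4.1** *There is an $R$ with $K\le R<2K$ such that*

$$\mathbb E_\pi\|\mathcal B\mu^R-\mu^R\|_1\le C\Big(\frac n{\sqrt K}+\sum_\beta d_\beta\Big),$$

*where $C$ does not depend on $K$ or $\pi$.*

**Proof** Choose $\beta\in\alpha$. Under $\pi^\beta$ the $b^R_\alpha$ form a backward martingale of probability vectors, so

$$\sum_{R=K}^{2K-1}\mathbb E\,|b^{R+1}_\alpha-b^R_\alpha|^2\le1 .$$

The average over these $R$ of $\mathbb E_\pi|b^{R+1}_\alpha-b^R_\alpha|$ is therefore at most $K^{-1/2}+2d_\beta$. The messages into $\alpha$ are the marginals of the normalized table $b^R_\alpha/\Psi_\alpha$, hence Lipschitz functions of $b^R_\alpha$. Sum over $\alpha$ and choose the best $R$. ∎

This is a finite version of the fact that extremal Gibbs measures on trees are Markov chains (Georgii 1988).

**Proposition 4.2** *Let $Q$ be the beliefs of a robustly unique fixed point. Then $P$ agrees locally with $Q$, and $Q$ is non-reconstructing.*

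**Proof** Fix $\delta>0$ and take $\pi=P$, so that all $d_\beta$ vanish. By Lemma 4.1, Markov's inequality and Definition 3.2, there is a $K$ such that for all large $n$

$$\mathbb E_P\|\mu^R-\mu^*\|_1\le2\delta n\quad\text{for some }R\text{ with }K\le R<2K. \tag{6}$$

Condition on the nodes at distance at least $L+R$ from $\beta$. The law on $B_L(\beta)$ is then proportional to the product of the potentials inside the ball, the self-potentials of $B_{L-1}(\beta)$, and the inward messages $\mu^R$ from $\Sigma_L(\beta)$. With $\mu^*$ in place of $\mu^R$, this law is $\rho$. Hence

$$\sum_\beta\|P-\rho\|_{B_L(\beta)}\le C_L\delta n,$$

with $C_L$ independent of $\delta$. This proves local agreement.

Inequality (6) also gives $\sum_\beta\mathbb E_P|b^R_\beta-Q_\beta|^2\le C\delta n$. By local agreement at radius $2K$, we can replace $P$ by $\rho$ at a cost $o(n)$. Under $\rho$ too, $b^R_\beta$ is the conditional law of $x_\beta$ given $\Sigma_{R+1}(\beta)$. Thus $\sum_\beta\chi_{2K}(\beta)^2\le C\delta n+o(n)$. Since $\delta$ was arbitrary, $Q$ is non-reconstructing. ∎

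## 5 An upper bound on the entropy

**Theorem 5.1** *If $Q$ is non-reconstructing and $\pi$ agrees locally with $Q$, then $S(\pi)\le S_{\rm Bethe}(Q)+o(n)$.*

**Proof** Fix $R$. Split the potentials into classes $1,\dots,j_0$, with $j_0$ independent of $n$, such that potentials in the same class are more than $2R$ apart. Let $G_j$ be the graph with the first $j$ classes deleted, and let $w_j$ be its weight. Starting with $\pi_0=\pi$, we construct distributions $\pi_j$ that agree locally with $Q$ *on $G_j$*.

For $\alpha$ in class $j$, let $D_\alpha$ be the union of the balls of radius $R-1$ in $G_j$ around the nodes of $\alpha$. These balls are the separate branches left by deleting $\alpha$. Obtain $\pi_j$ from $\pi_{j-1}$ by resampling all $D_\alpha$ from $w_j$.

We first check local agreement. Balls of $G_j$ are subtrees of balls of $G_{j-1}$, so $\pi_{j-1}$ already agrees locally with $Q$ on $G_j$. The branches are resampled independently. The new law on a ball of radius $L$ in $G_j$ is therefore obtained from the old law on the ball of radius $L+2R$ in $G_j$, by a Markov kernel that maps $\rho$ to $\rho$. Such a kernel does not increase total variation, so $\pi_j$ agrees locally as well.

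Since $w_{j-1}=w_j\prod_{\alpha\text{ in class }j}r_\alpha$, Lemma 3.1 gives

$$F(\pi_{j-1};w_{j-1})\ge F(\pi_j;w_j)+\sum_{\alpha\text{ in class }j}\Big[I_{D_\alpha}(\pi_{j-1};w_j)-\mathbb E_{\pi_{j-1}}\log r_\alpha\Big].$$

Each bracket is a bounded, uniformly continuous function of the law on $D_\alpha\cup\partial D_\alpha$. At a total cost $o(n)$ we may evaluate the brackets under the tree distribution $\rho$ of $G_{j-1}$. For that distribution,

$$\rho(X_{D_\alpha}|X_{\partial D_\alpha})=w_j(X_{D_\alpha}|X_{\partial D_\alpha})\,\frac{r_\alpha}{z_\alpha},\qquad z_\alpha=\sum_{X_\alpha}r_\alpha\prod_{\beta\in\alpha}\nu_\beta .$$

Here $\nu_\beta$ is the conditional law of $x_\beta$ given the boundary of its own branch. The bracket thus equals $-\mathbb E_\rho\log z_\alpha$. By (2),

$$\mathbb E_\rho\log z_\alpha\le C\sum_{\beta\in\alpha}\mathbb E_\rho|\nu_\beta-Q_\beta|^2\le C\sum_{\beta\in\alpha}\chi_R(\beta)^2 .$$

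The last weight $w_{j_0}=\prod_\beta Q_\beta$ is a probability distribution, so $F(\pi_{j_0};w_{j_0})\ge0$. Summing over the classes,

$$F(\pi;w)\ge-C\sum_\beta\chi_R(\beta)^2-o(n),$$

with $C$ independent of $R$. Let $n\to\infty$, then $R\to\infty$, and use (3). ∎

## 6 Convexity in local directions

Until the proof of Theorem 7.4 we assume that $Q$ is *uniformly* non-reconstructing: for each $\eta>0$ there is an $R$ such that $\chi_R(\beta)\le\eta$ for all $\beta$ and all large $n$. We also fix $t_1<1$. Constants may depend on these data, but not on $t\in[0,t_1]$.

Let $\Phi_t$ be the function (4) for the self-potentials $Q_\beta$ and the potentials $r^t_\alpha$. Then $\mu(Q)_{\beta\to\alpha}=Q_\beta$ and $\nabla\Phi_t(Q)=0$.

### 6.1 Strict convexity on trees

The next lemma adapts the linear estimator of Kesten & Stigum (1966) to inhomogeneous trees. In this subsection $\|\cdot\|$ denotes $L^2$ norms and the corresponding operator norms.

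**Lemma 6.1** *There is a constant $V$ such that, on every subtree and for all centered functions $f_\beta$,*

$$\mathrm{Var}_{\rho^t}\sum_\beta f_\beta(x_\beta)\le V\sum_\beta\|f_\beta\|^2 .$$

**Proof** Root the subtree at a node. Write $\gamma\succeq\beta$ if $\gamma$ is $\beta$ or a descendant of it, and let $d(\beta,\gamma)$ be their distance in the subtree. On centered functions define $A_{\gamma\beta}f=\mathbb E_\rho[f(x_\beta)|x_\gamma]$. These contractions multiply along paths.

For $Y=\sum_\gamma f_\gamma(x_\gamma)$, put $y_\beta=\sum_{\gamma\succeq\beta}A_{\gamma\beta}^*f_\gamma$. Then

$$Y=y_{\rm root}+\sum_\alpha\ \sum_{\gamma\text{ child of }\alpha}\big(y_\gamma-\mathbb E_\rho[y_\gamma|x_{\text{parent of }\alpha}]\big).$$

The root term and the terms of different potentials are orthogonal, so

$$\|Y\|^2\le\Delta\sum_\beta\|y_\beta\|^2. \tag{7}$$

For $0<\theta<1$ define

$$T_\beta(\theta)=\sum_{\gamma\succeq\beta}\theta^{d(\beta,\gamma)}A_{\gamma\beta}^*A_{\gamma\beta},\qquad s(\theta)=\max_\beta\|T_\beta(\theta)\| .$$

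We claim that $s(\theta)$ is bounded independently of the subtree. Counting descendants gives $s(\theta)\le2$ for $\theta\le1/(2\Delta^2)$. It therefore suffices to bound $s(\theta)$ given a bound on $s(\theta^2)$.

Choose $\beta$ and a unit vector $f$ with $\langle f,T_\beta(\theta)f\rangle=s(\theta)$. On the descendants of $\beta$ take $f_\gamma=\theta^{d(\beta,\gamma)}A_{\gamma\beta}f$. Then $\mathbb E[fY]=s(\theta)$ and $y_\gamma=T_\gamma(\theta)f_\gamma$, so (7) gives

$$\|Y\|\le s(\theta)\sqrt{\Delta s(\theta^2)} .$$

Choose $\eta\le1$ with $\eta\sqrt{\Delta s(\theta^2)}\le\frac12$, and then $R$ with $\chi_R\le\eta$ everywhere. The terms of $Y$ at distance less than $R$ from $\beta$ have total norm at most $\Gamma_R$. The sum of the remaining terms has correlation at most $\eta$ with $f$. Hence

$$s(\theta)\le\Gamma_R+\eta(\|Y\|+\Gamma_R)\le2\Gamma_R+\tfrac12s(\theta),$$

which proves the claim.

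Under $\rho^t$ the operators become $t^{d(\beta,\gamma)}A_{\gamma\beta}$, and (7) still holds. For arbitrary $f_\gamma$, Cauchy–Schwarz gives

$$\|y_\beta\|^2\le s(t_1)\sum_{\gamma\succeq\beta}t_1^{d(\beta,\gamma)}\|f_\gamma\|^2 .$$

Every node has at most one ancestor at each distance, so we can take $V=\Delta\sup s(t_1)/(1-t_1)$. ∎

### 6.2 Local rules and covers

Give every node an independent random seed. A *local rule of range $\ell$* computes an output at each node $\beta$ from the seeds in $B_\ell(\beta)$. The function used may depend on $\beta$ and on the model. Ranges will always be bounded independently of $n$. The point of the following estimates is that their constants do not depend on the range.

**Lemma 6.2** *Let $H_0=\nabla^2\Phi_t(Q)$. There are $c_0,C_0>0$ such that every tangent vector $v$ produced by a local rule satisfies*

$$\mathbb E\langle v,H_0v\rangle\ge c_0\,\mathbb E|v|^2-C_0|\mathbb Ev|^2 .$$

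**Proof** Reveal the seeds one at a time, and write $v-\mathbb Ev=\sum_\gamma v^\gamma$ as a sum of martingale differences. Since $H_0$ is deterministic, all cross terms vanish in expectation. The vector $v^\gamma$ is supported in $B_\ell(\gamma)$, so $\langle v^\gamma,H_0v^\gamma\rangle$ involves only the subtree $B_{\ell+1}(\gamma)$. By Lemmas 3.4 and 6.1 it is at least $|v^\gamma|^2/V$. The mean contributes at least $-C|\mathbb Ev|^2$, since $H_0$ has bounded norm. ∎

This is a form of the principle that local rules see only the spectrum of the tree (Backhausz, Szegedy & Virág 2015).

An *$M$-cover* of a graph has $M$ copies of every vertex. For each edge, a permutation specifies how the copies of its endpoints are joined. In a *random* cover the permutations are independent and uniform. Covers have girth at least $g$.

A local rule can be run on any cover, with independent seeds on all copies. Its output on a ball of fixed radius has the same law as on the original graph. The output on one copy of a ball is independent of that on all but boundedly many other copies. Averages of bounded functions over the $M$ copies therefore have variance $O(1/M)$, uniformly over covers. Limits $M\to\infty$ are always taken at fixed $n$.

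The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. The next lemma is a standard first-moment estimate, arranged to allow unequal densities. Compare Csóka, Harangi & Virág (2020).

**Lemma 6.3** *Fix $0<p<1$ and $\sigma>0$. With probability tending to one as $M\to\infty$, a random $M$-cover of the factor graph has the following property. Every vertex set with at most $pM$ copies of each vertex, and at most $\sigma M$ vertices in total, induces a subgraph of cycle rank at most*

$$\Big(\frac{\Delta+2}{\log(1/p)}+\frac1g\Big)\sigma M .$$

**Proof** Repeatedly removing vertices of degree at most one preserves the cycle rank, so consider subgraphs of minimum degree at least two. Suppose that such a subgraph has $a_iM$ copies of vertex $i$ and $a_{ij}M$ copies of edge $ij$. The expected number of subgraphs with these counts is at most

$$\prod_i\binom M{a_iM}\prod_{ij}\binom{a_iM}{a_{ij}M}\binom{a_jM}{a_{ij}M}\binom M{a_{ij}M}^{-1}.$$

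Put $e_i=\frac12\sum_ja_{ij}-a_i$, which is non-negative. Using $a^{-aM}\le\binom M{aM}\le(e/a)^{aM}$ and $a_{ij}\le\sqrt{a_ia_j}$, the logarithm of this expression is at most

$$M\Big[(\Delta+1)\sum_ia_i-\sum_ie_i\log\frac1{a_i}\Big]\le M\Big[(\Delta+1)\sigma-\log\frac1p\,\sum_ie_i\Big].$$

There are polynomially many choices of counts. With probability tending to one, all these subgraphs therefore have $\sum_ie_i\le(\Delta+2)\sigma/\log(1/p)$. The cycle rank is $M\sum_ie_i$ plus the number of components, and every component has at least $g$ vertices. ∎

### 6.3 The nonlinear estimate

A fluctuation with small variance may still be large on a sparse set, where the Hessian at $Q$ says nothing. We treat that set separately, using convexity on forests.

**Proposition 6.4** *There are $c_1,C_1>0$ with the following property. For every $a>0$ there are $p,C_2>0$ such that all node beliefs $b=Q+u$ that are produced by a local rule and have entries at least $a$ satisfy*

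$$\mathbb E\langle u,\nabla\Phi_t(b)\rangle\ge c_1\mathbb E|u|^2-C_1|\mathbb Eu|^2-C_2N .$$

*Here $N$ is the number of nodes with $\mathbb E|u_\beta|^2>p$. None of the constants depends on the range.*

**Proof** Setting $u_\beta=0$ at the $N$ exceptional nodes changes each term by at most a constant times $N$, where the constant depends on $a$. We may thus assume that $N=0$. With $H_s=\nabla^2\Phi_t(Q+su)$,

$$\langle u,\nabla\Phi_t(b)\rangle=\int_0^1\langle u,H_su\rangle\,ds .$$

There is an $s_0>0$, independent of $a$, such that $\|H_s-H_0\|\le c_0/2$ for $s\le s_0$. For these $s$, Lemma 6.2 gives

$$\mathbb E\langle u,H_su\rangle\ge\tfrac12c_0\,\mathbb E|u|^2-C_0|\mathbb Eu|^2 .$$

It now suffices to prove, for every $s\in[0,1]$,

$$\mathbb E\langle u,H_su\rangle\ge-\tfrac14c_0s_0\,\mathbb E|u|^2-2C_0|\mathbb Eu|^2. \tag{8}$$

The proposition then follows with $c_1=c_0s_0/4$ and $C_1=2C_0$.

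We use two parameters $\eta$ and $k$. In the rest of the proof $C$ may depend on $a$, but not on $\eta$, $k$ or $p$. Let $U=\{\beta:|u_\beta|>\eta\}$, and let $U^+$ be the set of nodes within distance $k$ of $U$. Then

$$\Pr(\beta\in U^+)\le p':=\Gamma_kp/\eta^2,\qquad\mathbb E\,\#U^+\le\Gamma_k\,\mathbb E|u|^2/\eta^2. \tag{9}$$

Split $u$ by a slowly varying partition of unity, as in the localization formula for Schrödinger operators (Simon 1983):

$$\vartheta_\beta=\frac\pi2\min\Big\{1,\frac{(\mathrm{dist}(\beta,U)-1)_+}k\Big\},\qquad v_\beta=u_\beta\sin\vartheta_\beta,\qquad y_\beta=u_\beta\cos\vartheta_\beta .$$

Only neighboring nodes are coupled by $H_s$, and for neighbors $1-\cos(\vartheta_\beta-\vartheta_\gamma)\le C/k^2$. Hence

$$\langle u,H_su\rangle\ge\langle v,H_sv\rangle+\langle y,H_sy\rangle-Ck^{-2}|u|^2. \tag{10}$$

*The part away from $U$.* No potential meets both $U$ and the support of $v$. Therefore $|\langle v,(H_s-H_0)v\rangle|\le C\eta|u|^2$. Also $v=u$ outside $U^+$, so Cauchy–Schwarz and (9) give $|\mathbb E(u-v)|^2\le p'\,\mathbb E|u|^2$. Since $v$ is produced by a local rule, Lemma 6.2 yields

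$$\mathbb E\langle v,H_sv\rangle\ge-(C\eta+2C_0p')\,\mathbb E|u|^2-2C_0|\mathbb Eu|^2. \tag{11}$$

*The part near $U$.* Run the rule on a random $M$-cover. This multiplies $\mathbb E\langle y,H_sy\rangle$ by $M$. Consider the nodes of $U^+$ together with the potentials that meet them. Each vertex belongs to this set with probability at most $\Delta p'$, and the fractions of copies concentrate. By (9) and Lemma 6.3, with probability tending to one the set has cycle rank at most $M\kappa\,\mathbb E|u|^2+o(M)$, where

$$\kappa=\frac{(\Delta+1)\Gamma_k}{\eta^2}\Big(\frac{\Delta+2}{\log(1/(2\Delta p'))}+\frac1g\Big).$$

Remove at most that many nodes to break all cycles, and set $y$ to zero on them. Each removal changes the quadratic form by at most $C$.

The form that remains is non-negative. To see this, take the potentials that meet the remaining nodes of $U^+$, and give each a private copy of every other node it contains. The result is a forest. Our form is the Hessian of its function (4), in a direction that vanishes on the private copies, and Lemma 3.4 applies. Dividing by $M$ and letting $M\to\infty$, we obtain

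$$\mathbb E\langle y,H_sy\rangle\ge-C\kappa\,\mathbb E|u|^2. \tag{12}$$

Choose $k$ large and $\eta$ small, then $p$ small, and finally $n$ large. Inequalities (10)–(12) give (8). ∎

## 7 A lower bound on the entropy

### 7.1 A free energy for local rules

Let $\pi$ be a local rule that outputs a configuration, and put $m_\beta=\pi_\beta-Q_\beta$. For an $M$-cover $\tilde G$, write $\tilde\pi$ for the law of the output and $\tilde w^t$ for the lifted weight. Define

$$J_t(\pi)=\sup_{M,\,\tilde G}\frac1MF(\tilde\pi;\tilde w^t)+\frac\lambda2|m|^2 .$$

The supremum includes the original graph, so $F(\pi;w^t)\le J_t(\pi)$. It also includes random covers, on which counting gives the Bethe entropy (Bowen 2010, Vontobel 2013). The next lemma exploits this.

**Lemma 7.1** *There is a constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and every $L$,*

$$\sum_\beta\|\pi-\rho^t\|_{B_L(\beta)}^2\le C_LJ_t(\pi).$$

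*The constant $C_L$ depends only on $L$ and $\Delta$. In particular, $J_t\ge0$.*

**Proof** Take a family $\mathcal D$ of disjoint balls of radius $L$. Form a cover with identity permutations at the potentials inside these balls, and independent uniform permutations at all other potentials.

Let $\mathcal X$ be the set of configurations whose empirical law over the $M$ copies, on each node and each ball of $\mathcal D$, is within $M^{-1/3}$ of the marginal of $\pi$. This set does not depend on the permutations, and $\tilde\pi(\mathcal X)\to1$ uniformly over covers. Splitting the entropy according to whether $\mathcal X$ occurs gives

$$F(\tilde\pi;\tilde w^t)\ge-\log\sum_{\mathcal X}\tilde w^t-o(M).$$

We bound the expectation of this sum. The self-potentials and the potentials inside the balls form $M$ independent copies of a probability distribution, under which the balls are independent with laws $\rho^t$. By the method of types, it gives $\mathcal X$ mass at most

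$$\exp\Big[-M\sum_{D\in\mathcal D}\mathrm{KL}(\pi_D\|\rho^t_D)+o(M)\Big].$$

Now fix a configuration in $\mathcal X$ and a potential $\alpha$ not inside a ball. Permuting the copies of a node is the same as drawing $M$ independent values from their empirical law and conditioning on that empirical law being reproduced. This event has probability at least $(M+1)^{-q}$. The expected product of the $M$ copies of $r^t_\alpha$ is therefore at most

$$e^{o(M)}\Big(\sum_{X_\alpha}r^t_\alpha\prod_{\beta\in\alpha}\pi_\beta\Big)^M\le\exp\Big[CM\sum_{\beta\in\alpha}|m_\beta|^2+o(M)\Big],$$

by (2). Different potentials have independent permutations. Some cover thus satisfies

$$\frac1MF(\tilde\pi;\tilde w^t)\ge\sum_{D\in\mathcal D}\mathrm{KL}(\pi_D\|\rho^t_D)-C\Delta|m|^2-o(1).$$

Take $\lambda_0=2C\Delta$ and apply Pinsker's inequality. Finally, the collection of all balls can be split into boundedly many families of disjoint balls. ∎

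We now fix $\lambda=\max\{\lambda_0,C_1,1\}$.

### 7.2 Relaxation

To a rule $\pi$ we associate the model with potentials $r^t_\alpha$ and self-potentials $Q_\beta e^{h_\beta}$, where $h=-\lambda m$. Define $d_\beta$ by (5) for this model. We call $\pi$ *$K$-relaxed at $t$* if $\sum_\beta d_\beta\le n/\sqrt K$. The next proof uses free energy as a Lyapunov function, as in Holley (1971) and Shriver (2023a).

**Lemma 7.2** *For every rule $\pi$ there is a $K$-relaxed rule $\pi'$ with $J_t(\pi')\le J_t(\pi)$. Its range exceeds that of $\pi$ by at most a constant depending on $K$.*

**Proof** Suppose that $\pi$ is not $K$-relaxed, and let $w'$ be the weight of its associated model. Pinsker's inequality gives $\sum_\beta I_{B_{2K}(\beta)}(\pi;w')\ge2n/K$. Hence some family of these balls, at mutual distance at least two, has $\sum I\ge\zeta n$, where $\zeta\in(0,1]$ depends only on $K$ and $\Delta$.

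Resample each ball of the family from $w'$, independently with probability $\epsilon$, using fresh seeds. This is again a local rule, with node marginals $Q+m'$, say. By Lemma 3.1 and convexity, the free energy relative to $w'$ decreases by at least $\epsilon\zeta nM$ on every $M$-cover. Thus $F(\tilde\pi;\tilde w^t)/M$ increases by at most $-\epsilon\zeta n+\langle h,m'-m\rangle$. The penalty changes by

$$-\langle h,m'-m\rangle+\frac\lambda2|m'-m|^2,\qquad\text{where }|m'-m|^2\le2\epsilon^2n .$$

With $\epsilon=\zeta/(2\lambda)$, the value of $J_t$ decreases by at least $\zeta^2n/(4\lambda)$. Since $|J_t|\le Cn$, this step can be repeated only boundedly often. ∎

### 7.3 The cost of strengthening the potentials

Lemma 7.1 alone bounds $|\partial_tJ_t|$ by a constant times $\sqrt{nJ_t}$. That would allow $J_t/n$ to grow away from zero. For relaxed rules we obtain a linear bound.

**Lemma 7.3** *There are constants $C_*$ and $R_0$, independent of $K$ and of the range, such that every $K$-relaxed rule with $K\ge R_0$ satisfies*

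$$|\partial_tJ_t(\pi)|\le C_*\big(J_t(\pi)+n/\sqrt K\big).$$

**Proof** Write $\varepsilon=n/\sqrt K$. Apply Lemma 4.1 to $\pi$ and its associated model, and let $b=(b^R_\beta)=Q+u$ be the resulting node beliefs. They are produced by a local rule, and their entries are at least some $a>0$ determined by $\lambda$. Let $p$ be given by Proposition 6.4. Choose $R_0\ge1$ with $\chi_{R_0+1}^2\le p/2$ everywhere.

We first bound the number $N$ of exceptional nodes. Put $\tau_\beta=\|\pi-\rho^t\|_{B_{R_0+1}(\beta)}$. Under $\pi^\beta$, the belief $b^R_\beta$ is a conditional expectation of $b^{R_0}_\beta$. Therefore

$$\mathbb E_\pi|u_\beta|^2\le\mathbb E_\pi|b^{R_0}_\beta-Q_\beta|^2+Cd_\beta\le p/2+C\tau_\beta+Cd_\beta .$$

In the second step we replaced $\pi$ by $\rho^t$ and $h$ by zero. Both changes cost at most $C\tau_\beta$, because $|h_\gamma|\le2\lambda\tau_\beta$ on the ball. A node can thus be exceptional only if $\tau_\beta$ or $d_\beta$ exceeds a positive constant. By Lemma 7.1,

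$$N\le C\sum_\beta\tau_\beta^2+C\sum_\beta d_\beta\le C(J_t+\varepsilon).$$

The function (4) of the associated model is $\Phi_t-\langle h,\cdot\rangle$. Lemmas 3.4 and 4.1 give

$$\mathbb E\|\mu^R-\mu(b)\|_1+\mathbb E\|\nabla\Phi_t(b)-h\|_1\le C\varepsilon. \tag{13}$$

Under $\pi^\beta$ the mean of $b^R_\beta$ is the marginal of $x_\beta$, so $\|\mathbb Eu-m\|_1\le C\varepsilon$. Consequently

$$\mathbb E\langle u,\nabla\Phi_t(b)\rangle\le-\lambda|\mathbb Eu|^2+C\varepsilon .$$

Since $\lambda\ge C_1$, Proposition 6.4 now gives

$$\mathbb E|u|^2\le C(J_t+\varepsilon). \tag{14}$$

The energy per copy is the same on all covers, so

$$\partial_tJ_t(\pi)=-\sum_\alpha\mathbb E_\pi\frac{r_\alpha-1}{r^t_\alpha}.$$

We may replace the marginals $\pi_\alpha$ by $\mathbb Eb^R_\alpha$ at a total cost $C\varepsilon$. As $b^R_\alpha\propto r^t_\alpha\prod_\beta\mu^R_{\beta\to\alpha}$, the denominator cancels, and (2) gives

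$$|\partial_tJ_t(\pi)|\le C\,\mathbb E|\mu^R-\mu(Q)|^2+C\varepsilon\le C\,\mathbb E|u|^2+C\varepsilon .$$

The last step uses (13) and the Lipschitz property of $\mu(\cd)$ at fixed potentials $r^t_\alpha$. Apply (14). ∎

**Theorem 7.4** *If $Q$ is non-reconstructing, there are distributions $\pi$ that agree locally with $Q$ and satisfy $S(\pi)\ge S_{\rm Bethe}(Q)-o(n)$.*

**Proof** First suppose that $Q$ is uniformly non-reconstructing. Start at $t=0$ with independent draws from the $Q_\beta$, for which $J_0=0$. Alternately apply Lemma 7.2 and increase $t$ by $\delta=t_1/K$. Since $|\partial_t^2J_t|\le Cn$, Lemma 7.3 shows that successive values obey

$$J^{\rm new}\le(1+C_*\delta)J^{\rm old}+C\delta\,n/\sqrt K .$$

After $K$ steps we have a rule of bounded range with $J_{t_1}\le Ce^{C_*}n/\sqrt K$. Thus $J_{t_1}/n$ can be made arbitrarily small.

For general $Q$, fix $\kappa\in(0,1)$. Choose radii $R_j$ such that, for large $n$, at most $2^{-j}\kappa n$ nodes have $\chi_{R_j}>2^{-j}$. Let $j_n\to\infty$ slowly enough that this holds simultaneously for all $j\le j_n$. Delete all potentials that meet these nodes. At most $\Delta\kappa n$ potentials are lost, and the remaining pseudomarginals are uniformly non-reconstructing.

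Take $t_1=1-\kappa$ and construct a rule with $J_{t_1}\le\kappa n$ on the remaining graph. Deletion and dilution change $\log w$ by at most $C\kappa n$. Deletion affects at most $C_L\kappa n$ balls of radius $L$, and dilution changes $\rho$ on each ball by at most $C_L\kappa$. By Lemma 7.1, on the original graph

$$F(\pi;w)\le C\kappa n,\qquad\sum_\beta\|\pi-\rho\|_{B_L(\beta)}\le C_L\sqrt\kappa\,n$$

for each $L$ and large $n$. These constants do not depend on $\kappa$. Let $\kappa\to0$ sufficiently slowly with $n$, and use (3). ∎

## 8 Conditions for exactness

### 8.1 Main result

Recall the standing assumptions: bounded degrees, bounded log-potentials, and girth tending to infinity.

**Theorem 8.1** *Let $Q$ be consistent, bounded below and non-reconstructing. Up to $o(n)$, the largest entropy of a distribution that agrees locally with $Q$ is $S_{\rm Bethe}(Q)$. Consequently*

$$\log Z\ge-F_{\rm Bethe}(Q)-o(n),$$

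*with equality up to $o(n)$ if $P$ agrees locally with $Q$.*

**Proof** The first statement combines Theorems 5.1 and 7.4. For every distribution $\pi$,

$$\log Z\ge S(\pi)+\sum_\alpha\mathbb E_\pi\log\Psi_\alpha+\sum_\beta\mathbb E_\pi\log\Psi_\beta,$$

with equality at $\pi=P$. Local agreement determines the expectations up to $o(n)$. Insert the distribution of Theorem 7.4 for the lower bound, and apply Theorem 5.1 to $P$ for the upper bound. ∎

**Theorem 8.2** *Suppose that loopy belief propagation has a robustly unique fixed point, with beliefs $Q$. Then*

$$\sum_\beta\|P_\beta-Q_\beta\|_1+\sum_\alpha\|P_\alpha-Q_\alpha\|_1=o(n)\qquad\text{and}\qquad\log Z=-F_{\rm Bethe}(Q)+o(n).$$

**Proof** Combine Proposition 4.2 and Theorem 8.1. ∎

### 8.2 When uniqueness is robust

The conditions of Heskes (2004) are unchanged when the self-potentials are altered. The next proposition shows that for any uniqueness condition with this invariance, robustness is automatic. No slack in the condition is needed.

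**Proposition 8.3** *Each of the following implies robust uniqueness, and hence the conclusions of Theorem 8.2.*

*(a) For each $n$, the fixed point is unique for every choice of positive self-potentials.*

*(b) For some damping $\epsilon\in(0,1]$ and every $\delta>0$, there is a number of iterations of $\mu\mapsto(1-\epsilon)\mu+\epsilon\mathcal B\mu$, independent of $n$, that brings all initial messages within $\delta n$ of $\mu^*$.*

**Proof** For (b), the Lipschitz property shows that $T$ iterations move $\mu$ by at most $C^T\|\mathcal B\mu-\mu\|_1$. This gives Definition 3.2.

For (a), note that $\phi_\alpha$ has bounded gradient by Lemma 3.4, so $\Phi$ extends continuously to the boundary. Suppose that $b_\beta$ has an entry below $a\le\frac12$, and replace it by $b'_\beta=(1-a)b_\beta+a/q$. By convexity, $\sum b_\beta\log b_\beta$ changes by at most

$$\langle\log b'_\beta,b'_\beta-b_\beta\rangle\le a\big(q^{-1}\log(2a)+C\big).$$

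The other terms change by at most $Ca$. For a small constant $a$, the replacement therefore lowers $\Phi$ by at least $a$. In particular, minimizers are interior. The same argument applies after any linear tilt.

Given an interior $b$, put $h=\nabla\Phi(b)$. Then $b$ is a stationary point of $\Phi-\langle h,\cdot\rangle$. By (a) it is the only one, so it is the global minimizer. Thus $\Phi$ lies above all its tangent planes and is convex. Normalize it by $\Phi(Q)=0$.

We claim that $\Phi(b)=o(n)$ implies $|b-Q|^2=o(n)$. Let $D\le2$ be the supremum of $\limsup_n|b-Q|^2/n$ over all such sequences. By the replacement argument, only $o(n)$ nodes of such a sequence have an entry below $a$. Resetting them to $Q_\beta$, we may assume that there are none.

The functions $s\mapsto\Phi(Q+s(b-Q))/n$ are now analytic and uniformly bounded in a fixed complex neighborhood of $[0,1+a/2]$. By convexity they tend to zero on $[0,1]$. By Vitali's theorem they also tend to zero at $1+a/2$. Hence $D\ge(1+a/2)^2D$, and $D=0$.

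If robust uniqueness failed, some subsequence would have messages with residual $o(n)$ at distance at least $\delta n$ from $\mu^*$. Applying $\mathcal B$ once, we may assume that they are bounded below. By Lemma 3.4 and convexity, their beliefs satisfy $\Phi(b)\le\langle\nabla\Phi(b),b-Q\rangle=o(n)$. The claim and Lemma 3.4 then give $\|\mu-\mu^*\|_1=o(n)$, a contradiction. ∎

### 8.3 Comparison with other work

Tatikonda & Jordan (2002) relate convergence to uniqueness of the Gibbs measure on the computation tree. That property controls all boundary conditions and makes marginals accurate at large girth. For a homogeneous model on regular graphs it implies condition (b). Robust uniqueness is strictly weaker, as the first example below shows.

To pass from marginals to the free energy, Bandyopadhyay & Gamarnik (2008) control a family of modified graphs, and Dembo, Montanari & Sun (2013) integrate along a path of parameters. Austin & Podder (2018) obtain an entropy formula under strong spatial mixing. Theorem 8.2 makes an assumption about a single model. We do use a path, but the true Gibbs distributions along it may be in other phases.

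The closest precedents for Theorem 8.1 concern random graphs. Bapst & Coja-Oghlan (2016) and Shriver (2023b) use non-reconstruction in second-moment arguments. Coja-Oghlan & Perkins (2016) derive the belief propagation equations from replica symmetry. A recent preprint (arXiv:2612.35408) gives sampling algorithms up to the reconstruction threshold on random regular graphs. Theorem 8.1 holds for every graph of large girth and for inhomogeneous pseudomarginals, including cases where $P$ is far from $Q$.

Bethe lower bounds on arbitrary graphs are known for special interactions, such as log-supermodular ones (Ruozzi 2012). Leisenberger, Knoll & Pernkopf (2024) report experimentally that convexity in the node beliefs goes together with accuracy. The proof of Proposition 8.3 shows that strict convexity of $\Phi$ does imply asymptotic exactness at large girth.

### 8.4 Illustration

**Uniqueness beyond the computation tree.** Take a bipartite $d$-regular graph, with spins $\pm1$, no self-potentials, and potentials $1+\theta\sigma_{\beta\gamma}x_\beta x_\gamma$. The signs $\sigma$ can be chosen so that the signed adjacency matrix has norm at most $2\sqrt{d-1}$ (Marcus, Spielman & Srivastava 2015).

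Let $f(\xi)=\operatorname{artanh}(\theta\tanh\xi)$, which is odd and $\theta$-Lipschitz. In terms of half log-ratios of messages, the fixed-point equations are

$$\xi_{\beta\to\gamma}=y_\beta-\sigma_{\beta\gamma}f(\xi_{\gamma\to\beta}),\qquad y_\beta=\sum_\gamma\sigma_{\beta\gamma}f(\xi_{\gamma\to\beta}).$$

They imply

$$(1-\theta)|\xi|\le\sqrt d\,|y|,\qquad|y|\le2\theta\sqrt d\,|y|+\theta^2\sqrt d\,|\xi| .$$

Approximate solutions satisfy the same inequalities up to $o(\sqrt n)$. For $\theta=1/(3\sqrt d)$ this forces $|\xi|=o(\sqrt n)$, so the fixed point is robustly unique. For $d\ge11$ we have $(d-1)\theta>1$, and the computation tree has several Gibbs measures.

**Independent sets.** Theorem 8.1 is useful without any uniqueness.

**Corollary 8.4** *Let $d\ge3$, and let $x\in(0,1)$ solve $x+x^d=1$. Every sequence of $d$-regular graphs with $n$ vertices and girth tending to infinity has at least*

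$$\Big(x^{-d/2}(2-x)^{-(d-2)/2}-o(1)\Big)^n$$

*independent sets. Some such sequence attains this growth rate.*

**Proof** On each edge, give the states $00$, $01$, $10$, $11$ probabilities proportional to $x$, $1-x$, $1-x$, $0$. These are the beliefs $Q$ of the homogeneous fixed point for independent sets. Their Bethe entropy is $n$ times the logarithm of the stated constant. Martin (2003) proved that the corresponding Markov chain on the $d$-regular tree, the hard-core measure with activity one, is extremal for every $d$. Thus $\chi_R\to0$.

For $t<1$ the diluted $Q^t$ is positive and non-reconstructing. Theorem 7.4 gives a random set with entropy at least $S_{\rm Bethe}(Q^t)-o(n)$, which spans at most $(1-t)dn/2+o(n)$ edges on average. Remove the endpoints of these edges. What remains is independent. For $t$ close to one, the removed set has entropy at most $nH_2((1-t)d)+o(n)$, where $H_2$ is the binary entropy. Letting $t\to1$ proves the lower bound.

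In the pairing model of random regular graphs, Stirling's formula shows that the expected number of independent sets is $\exp[\max S_{\rm Bethe}+o(n)]$. The maximum is over homogeneous symmetric pseudomarginals that vanish on $11$. It is attained at their only stationary point, $Q$. For each fixed $g$, girth at least $g$ has probability bounded away from zero (Bollobás 2001). Markov's inequality and a diagonal choice give the required sequence. ∎

Bandyopadhyay & Gamarnik (2008) obtained this constant for $d\le5$, where the tree has a unique Gibbs measure. Davies, Jenssen, Perkins & Roberts (2018) proved a lower bound for triangle-free graphs whose exponent is sharp to leading order as $d\to\infty$. Corollary 8.4 gives the exact value at large girth for each $d$.

**A limit on realizability.** Binary pseudomarginals on a $d$-regular graph, with uniform node marginals and edge correlation $-\theta$, are non-reconstructing when $\theta\le1/\sqrt{d-1}$ (Bleher, Ruiz & Zagrebnov 1995). Theorem 8.1 then realizes them asymptotically on every graph of large girth. On the non-bipartite Ramanujan graphs of Lubotzky, Phillips & Sarnak (1988), the smallest eigenvalue rules this out for $\theta>2\sqrt{d-1}/d$. In this example the range of the theorem cannot be doubled.

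## 9 Discussion

Heskes (2004) asked whether a unique fixed point must attract the iteration, and reported simulations suggesting that it need not. Theorem 8.2 shows that, at large girth, the accuracy of the fixed point does not depend on the answer. A robustly unique solution is asymptotically exact whichever algorithm finds it, including a double-loop algorithm.

Theorem 8.1 also enlarges the set of admissible variational trial states. Mean-field theory obtains lower bounds on $\log Z$ from independent nodes. At large girth, all non-reconstructing pseudomarginals may be used, with the Bethe entropy in place of the true one. Whether pseudomarginals qualify is a question about trees alone.

The results have three limitations.

- The errors are averaged over the nodes, and we give no explicit rate in terms of the girth.
- Degrees and log-potentials are bounded. Hard constraints need a separate repair step, such as the one in Corollary 8.4.
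- Uniqueness of the exact solution for a single choice of self-potentials does not by itself exclude distant approximate solutions. We do not know whether it suffices for exactness.
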